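\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corro}[thm]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\T{\mathbb T}
\def\shc{\mathcal C}
\def\she{\mathcal E}
\def\shf{\mathcal F}
\def\shn{\mathcal N}
\def\shv{\mathcal V}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\title{A fully backward representation of semilinear PDEs\\ along non-Markovian grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Izydorczyk, Oudjane and Russo characterized the $\shc^{0,1}$ viscosity solutions of a semilinear PDE by a regression identity along a time-reversed Ornstein--Uhlenbeck process. We extend this characterization to grids with any terminal law and any adapted continuous drift of finite variation, subject to moment bounds. The diffusion coefficient is bounded, uniformly continuous, uniformly elliptic and Lipschitz in space. Our identity involves neither the score nor the forward drift of the grid. Under polynomial growth conditions, every solution satisfies it. Conversely, if the marginals of the grid are locally bounded from below, it implies the PDE in two cases: the gradient of the candidate is H\"older continuous, or the gradient is continuous and the drift has a density of class $L\log L$. The last condition is optimal: if $r\log r$ is replaced by any convex function of smaller order, spurious solutions appear, already for the heat equation. An application to stochastic control is given.
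\end{abstract}

\noindent{\bf Key words and phrases}: probabilistic representation of PDEs; time-reversal; forward integral; HJB equation; convex integration.

\noindent{\bf 2020 AMS-classification}: 60H30; 60H05; 35K58; 49L25.

\section{Introduction}

Regression Monte-Carlo methods compute the solution of a non-linear PDE from the terminal time down to the initial one, on a cloud of simulated trajectories called the grid. If the grid is also simulated backward, it need not be stored, and it can be steered by the part of the solution which is already known. This paper asks which backward grids can be used for the equation
\begin{equation}\label{PDE}
\begin{cases}
\partial_tv+\frac12\Tr\big(\sigma\sigma^\top(t,x)\nabla^2v\big)+H(t,x,v,\nabla v)=0,&(t,x)\in[0,T[\times\R^d,\\
v(T,\cdot)=g.
\end{cases}
\end{equation}
We write $H^v(t,x):=H(t,x,v(t,x),\nabla v(t,x))$.

The starting point is Theorem 3.10 of Izydorczyk, Oudjane and Russo \cite{IOR}. There $\sigma$ depends only on time, and $X$ is an Ornstein--Uhlenbeck process with affine drift $\tilde b$, generated backward from a Gaussian terminal law. Under growth conditions, a function $v$ of class $\shc^{0,1}$ is shown to be a viscosity solution of \eqref{PDE} if and only if
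\begin{equation}\label{old}
v(t,X_t)=\E\Big(g(X_T)+\int_t^T\big(H^v-\tilde b\cdot\nabla v\big)(s,X_s)\,ds\,\Big|\,X_t\Big),\qquad t\in[0,T].
\end{equation}
This result restricts the grid in three ways.
\begin{enumerate}
\item The formula contains the forward drift, while the simulation uses the backward one. The two are linked by the score, i.e.\ the logarithmic gradient of the marginal density \cite{HP}. The Gaussian setting is what makes the score explicit.
\item The terminal law must be reachable by the forward dynamics. This imposes a lower bound on its covariance, which is singled out as a limitation in \cite{IOR}.
\item The proof uses the Markov property. A trajectory loses that property when its drift is fitted to the simulated sample, as happens in Algorithm 1 of \cite{IOR}.
\end{enumerate}

Several works relax some of these constraints. The McKean equation of a non-Gaussian reversed diffusion is studied in \cite{IORT}; it involves the score and needs a reachable terminal law. Mei and Taghvaei \cite{MT1,MT2} derive a time-reversed BSDE for Markov diffusions with non-linear coefficients. They assume a smooth solution, whose Hessian enters their formula, and they learn the score from a forward simulation, noting in \cite{MT2} that an approximate score can be used. General adapted drifts appear in \cite{HPT}, for grids simulated forward. We know of no characterization of $\shc^{0,1}$ solutions along non-Markovian backward grids.

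We consider $X_t:=\xi_{T-t}$, where
\begin{equation}\label{grid}
\xi_t=\xi_0+K_t+\int_0^t\sigma(T-s,\xi_s)\,d\beta_s
\end{equation}
and $K$ is a continuous adapted process with finite variation. We only ask that $\xi_0$ and the total variation of $K$ have moments of all orders. The coefficient $\sigma$ is bounded, uniformly continuous, uniformly elliptic and Lipschitz in space. We replace \eqref{old} by
\begin{equation}\label{new}
v(t,X_t)=\E\Big(g(X_T)+\int_t^TH^v(s,X_s)\,ds-\int_t^T\nabla v(s,X_s)\cdot d^-X_s\,\Big|\,X_t\Big),
\end{equation}
where $d^-X$ is the forward integral of Russo and Vallois \cite{RV}. This integral is computed from the simulated path alone, and $X$ is not assumed to be a semimartingale. On the grids of \cite{IOR}, \eqref{new} reduces to \eqref{old}. Using the increments of the state in order to dispense with its drift is the idea of hedged Monte-Carlo \cite{PBS}.

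Our main result is Theorem \ref{main}, stated for $\shc^{0,1}$ functions with polynomial growth conditions. Every viscosity solution satisfies \eqref{new} on every grid \eqref{grid}. The main point is the converse. Suppose that the marginals of $\xi$ are locally bounded from below and that $v(T,\cdot)=g$ outside the support of $\xi_0$. Then \eqref{new} implies \eqref{PDE}, provided that either $\nabla v$ is H\"older continuous in space, or $dK=k\,dt$ and $\int_0^T|k|\log(e+|k|)\,dt$ has all moments. Theorem \ref{sharp} shows that this alternative cannot be dropped. For every convex $\Theta(r)=o(r\log r)$ there is a grid, with marginals locally bounded from below and $\int_0^T\Theta(|k|)\,dt$ having all moments, on which \eqref{new} has a non-zero bounded $\shc^{0,1}$ solution although $H=0$ and $g=0$.

The Markov property is replaced by a conservation law. For smooth $v$, the pathwise defect in \eqref{new} has the form $D_t=\int_0^tR(s,\xi_s)\,ds$, where $R$ is the residual of the PDE. Formula \eqref{new} says that $\E(D_t|\xi_t)=0$, whence
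\[
\E D_t^2=2\int_0^t\E\big(\E(D_s|\xi_s)\,R(s,\xi_s)\big)\,ds=0 .
\]
For $v\in\shc^{0,1}$ the residual is only a distribution, and our two theorems describe when this identity survives. The pattern is that of Onsager's conjecture \cite{CET}, and the spurious solutions are built by convex integration, in the spirit of \cite{DLS}. Integrals like the one in \eqref{new} are usually constructed by reversing a Markov diffusion \cite{FPS,BJ}. We use instead the It\^o--Tanaka trick \cite{Ver,FGP}. The class $L\log L$ enters through its classical role as an endpoint for singular integrals \cite{Stein}.

Section \ref{SRep} contains the representation. In Section \ref{SControl} we apply it to stochastic control. There the grid may depend non-linearly on the unknown and may be pinned at the initial state; how to exploit that state was left as a question in \cite{IOR}. Section \ref{SSharp} constructs the spurious solutions. We do not treat degenerate diffusion coefficients or the convergence of discrete schemes.

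\section{Notations}

We fix $T>0$ and $d\ge1$. The symbol $\nabla$ acts on the space variable, and $F(t)$ stands for $F(t,\cdot)$. The norm of $L^q(\Omega)$ is $\|\cdot\|_q$. The positive constants $C,c$ may change from line to line. We denote by $\shc_b^\infty$ (resp.\ $\shc_c^\infty$) the restrictions to $[0,T]\times\R^d$ of smooth functions which are bounded with all their derivatives (resp.\ compactly supported).

For $m\ge0$ and $\gamma\in[0,1[$ we set $\rho_m(x):=(1+|x|)^m$ and
\[
|F|_m:=\sup_{t,x}\frac{|F(t,x)|}{\rho_m(x)},\qquad
|F|_{m,\gamma}:=|F|_m+\sup_{t,\ 0<|x-y|\le1}\frac{|F(t,x)-F(t,y)|}{|x-y|^\gamma\rho_m(x)} .
\]
The same notation is used for functions of $x$ alone. The norms $|\cdot|_{m,0}$ and $|\cdot|_m$ are equivalent. \emph{Polynomial growth} means that $|F|_m<\infty$ for some $m$.

Let $\she_{m,\gamma}$ be the closure of $\shc_c^\infty$ for $|\cdot|_{m,\gamma}$. By truncation, mollification and interpolation, it contains every continuous $F$ such that $|F|_{m',\gamma'}<\infty$ with $m'<m$ and either $\gamma'>\gamma$ or $\gamma'=\gamma=0$.

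\section{Representation of semilinear PDEs}\label{SRep}

\subsection{Backward grids}

The first assumption is in force throughout the paper.

\begin{ass}\label{Asig}
The function $\sigma:[0,T]\times\R^d\to\R^{d\times d}$ is bounded, uniformly continuous, and Lipschitz in $x$ uniformly in $t$. Moreover $\Sigma:=\sigma\sigma^\top\ge\lambda I_d$ for some $\lambda>0$. The function $g$ is continuous with polynomial growth.
\end{ass}

Let $\beta$ be a $d$-dimensional Brownian motion for a filtration $(\shf_t)$ satisfying the usual conditions. This filtration may carry other randomness, such as the other particles of a simulation.

\begin{defi}
A \emph{backward grid} is a continuous adapted process $\xi$ satisfying \eqref{grid} on $[0,T]$, where $K$ is continuous and adapted, $K_0=0$, and both $\xi_0$ and the total variation $|K|_T$ have all moments. We denote by $\nu$ the law of $\xi_0$, by $M$ the stochastic integral in \eqref{grid}, and we put $X_t:=\xi_{T-t}$.
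\end{defi}

In particular $\sup_t|\xi_t|$ has all moments. The next two assumptions are used only where indicated.

\begin{ass}\label{Alog}
$dK_t=k_t\,dt$, and $\int_0^T|k_t|\log(e+|k_t|)\,dt$ has all moments.
\end{ass}

\begin{ass}\label{Acov}
For every $\delta>0$ and every ball $B$, there is $c>0$ such that $\mathbb P(\xi_t\in dx)\ge c\,dx$ on $B$ for all $t\in[\delta,T-\delta]$.
\end{ass}

\begin{rem}\label{Rgrid}
Suppose that $dK_t=k_t\,dt$.
\begin{enumerate}
\item Assumption \ref{Alog} holds if $\|k_t\|_q\le C_q(T-t)^{-1/2}$ for all $q$. Indeed $\int_0^T|k_t|^{3/2}dt$ then has all moments.
\item Assumption \ref{Acov} holds if $|k_t|\le\phi(t,\xi_t)$ with $\phi$ locally bounded on $]0,T[\times\R^d$. Indeed the marginals solve a Fokker--Planck equation with the locally bounded drift $\E(k_t|\xi_t=x)$. Such a solution has a continuous density on $]0,T[\times\R^d$ which obeys Harnack's inequality \cite[Chapters 6 and 8]{BKRS}. A zero of this density would make it vanish at all earlier times, so it is positive.
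\end{enumerate}
\end{rem}

Forward integrals are understood as the following limits in $L^2(\Omega)$:
\[
\int_s^tY_r\cdot d^-X_r:=\lim_{h\downarrow0}\frac1h\int_s^tY_r\cdot\big(X_{(r+h)\wedge T}-X_r\big)\,dr .
\]
We mostly work in the time of the grid. For a continuous vector field $F$ and $h\in]0,1]$, set
\[
I^h_t[F]=I^h_t[F,\xi]:=\frac1h\int_0^tF(s,\xi_s)\cdot\big(\xi_s-\xi_{(s-h)^+}\big)\,ds,
\]
and let $I_t[F]$ be its limit in $L^2(\Omega)$ as $h\downarrow0$, when it exists. A change of variable gives
\begin{equation}\label{reverse}
\int_{T-t}^{T-s}F(T-r,X_r)\cdot d^-X_r=-\big(I_t[F]-I_s[F]\big).
\end{equation}

\subsection{Existence of the forward integral}

Put $a(t,x):=\Sigma(T-t,x)$ and $L:=\frac12\Tr(a\nabla^2)$. We recall some facts from \cite[Chapter 9]{Fri} and \cite[Theorem 1.2]{MPZ}. The diffusion generated by $L$ has transition operators $P_{s,t}$ whose kernel $\Gamma$ satisfies
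\begin{equation}\label{gauss}
|\nabla_x^j\Gamma(s,x;t,y)|\le C(t-s)^{-(d+j)/2}e^{-c|x-y|^2/(t-s)},\qquad j=0,1,2 .
\end{equation}
If $\varphi$ is continuous with polynomial growth, then $P_{\cdot,t}\varphi$ is a classical solution of $(\partial_s+L)w=0$ on $[0,t[\times\R^d$. If $\psi$ is bounded, continuous and Lipschitz in space, then $\int_\cdot^tP_{\cdot,r}\psi(r)\,dr$ is a classical solution of $(\partial_s+L)w=-\psi$, with $w,\nabla w,\nabla^2w$ bounded.

The operators $P_{s,t}$ preserve affine functions. We may therefore subtract from $\varphi$ its Taylor polynomial of order $0$ or $1$ at $x$ before applying \eqref{gauss}. In H\"older seminorms we treat separately $|x-y|\le\sqrt{t-s}$ and $|x-y|>\sqrt{t-s}$. With $\delta=t-s$, this gives
\begin{gather}
|P_{s,t}\varphi|_{m,\gamma}+\delta^{\frac{1-\gamma}2}|\nabla P_{s,t}\varphi|_m\le C|\varphi|_{m,\gamma},\qquad
|\nabla P_{s,t}\varphi|_{m,\gamma}\le C\delta^{-\frac{1+\gamma}2}|\varphi|_m,\label{P1}\\
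|\nabla P_{s,t}\varphi|_m+\delta^{-\frac12}|P_{s,t}\varphi-\varphi|_m\le C|\nabla\varphi|_m .\label{P2}
\end{gather}
Suppose that $\nabla u\in\she_{m,0}$. For each $\eta>0$, the difference $|\nabla u(t,z)-\nabla u(s,x)|$ is then at most $\rho_m(x)\big(\eta\rho_m(z-x)+C_\eta(|z-x|+|t-s|)\big)$. The same argument yields
\begin{equation}\label{P3}
\lim_{\delta\downarrow0}\ \sup_{0<t-s\le\delta}|\nabla P_{s,t}u(t)-\nabla u(s)|_m=0 .
\end{equation}
Finally, if $\varphi\in\shc^1$ and $|\nabla\varphi|_m<\infty$, It\^o's formula and \eqref{P2} give
\begin{equation}\label{ito}
\varphi(\xi_t)=P_{s,t}\varphi(\xi_s)+\int_s^t\nabla P_{r,t}\varphi(\xi_r)\cdot d\xi_r .
\end{equation}

For a progressively measurable $Z$ we set
\[
\shn(Z):=\int_0^T|Z_r|\,d|K|_r+\Big(\int_0^T|Z_r|^2dr\Big)^{1/2},
\]
so that $\|\sup_t|\int_0^tZ\cdot d\xi|\,\|_q\le C\|\shn(Z)\|_q$. For a vector field $F\in\shc_c^\infty$, define
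\begin{equation}\label{defJ}
J_t[F]:=\int_0^t\Tr(a\nabla F)(r,\xi_r)\,dr,\qquad w^t[F](r):=\int_r^tP_{r,s}\big(\Tr(a\nabla F)(s)\big)\,ds .
\end{equation}
Let $\pi=(t_i)$ be a partition of a subinterval of $[0,T]$, with mesh $|\pi|$. We set $w^\pi[F]:=w^{t_{i+1}}[F]$ on $[t_i,t_{i+1}[\times\R^d$ and $w^\pi[F]:=0$ elsewhere. We also set $Z^\pi_r[F]:=\nabla w^\pi[F](r,\xi_r)$. By It\^o's formula,
\begin{equation}\label{trick}
J_{t_{i+1}}[F]-J_{t_i}[F]=w^\pi[F](t_i,\xi_{t_i})+\int_{t_i}^{t_{i+1}}Z^\pi_r[F]\cdot d\xi_r .
\end{equation}

\begin{lem}\label{LJ}
Let $m\ge1$. Suppose that $\gamma\in]0,1[$, or that $\gamma=0$ and Assumption \ref{Alog} holds. For every $q\ge2$ there is $C$, independent of $\pi$ and $F$, such that
\begin{equation}\label{Jbound}
\big\|\sup_t|J_t[F]|\big\|_q+\|\shn(Z^\pi[F])\|_q\le C|F|_{m,\gamma}.
\end{equation}
The maps $J,Z^\pi,w^\pi$ and the identity \eqref{trick} extend by continuity to $F\in\she_{m,\gamma}$. For each such $F$, as $|\pi|\to0$,
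\begin{equation}\label{Jsmall}
\|\shn(Z^\pi[F])\|_2\to0,\qquad\sum_i|w^\pi[F](t_i)|_m^2\to0,\qquad w^\pi[F],\nabla w^\pi[F]\to0\ \text{ in }L^1_{\rm loc}.
\end{equation}
\end{lem}

\begin{proof}
Let $F\in\shc_c^\infty$ with $|F|_{m,\gamma}\le1$. We rely on Lemma \ref{Lw} in the Appendix.
\begin{description}
\item{a)} If $\gamma>0$, that lemma gives $|\nabla w^\pi|_m\le C$, and the bound on $\shn(Z^\pi)$ follows.

\item{b)} Let $\gamma=0$ and $p:=d+3$. For $\psi\in\shc_c^\infty$, \eqref{gauss} and H\"older's inequality show that $\int_\cdot^TP_{\cdot,s}\psi(s)\,ds$ and its gradient are bounded by $C\|\psi\|_{L^p}$, because $p>d+2$. It\^o's formula then gives the Krylov estimate
\[
\E\int_0^T\psi(r,\xi_r)\,dr\le C\|\psi\|_{L^p},
\]
which extends to all Borel $\psi\ge0$. We apply it to $\psi^p=\exp(c|\nabla w^\pi|/\rho_m)/\rho_{d+1}$. The integral of this function is bounded uniformly in $\pi$, as one sees by summing \eqref{wexp} over the intervals of $\pi$. The Cauchy--Schwarz inequality removes the weight $\rho_{d+1}$. So, for a smaller $c$,
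\[
\E\int_0^Te^{z_r}dr\le C,\qquad z_r:=c|Z^\pi_r|/\rho_m(\xi_r).
\]
Young's inequality gives $z|k|\le2q|k|\log(e+|k|)+2q\,e^{z/(2q)}$. By Assumption \ref{Alog} and Jensen's inequality, $\|\shn(z)\|_{2q}\le C$. Hence $\|\shn(Z^\pi)\|_q\le C$.

\item{c)} We have $J_t=w^T(0,\xi_0)-w^T(t,\xi_t)+\int_0^tZ^{\{0,T\}}\cdot d\xi$. Together with \eqref{wsup}, this completes \eqref{Jbound}. By Lemma \ref{Lw}, the quantity $(\sum_i|w^\pi(t_i)|_m^2)^{1/2}$ and the local $L^1$ norms of $w^\pi$ and $\nabla w^\pi$ are also bounded by $C|F|_{m,\gamma}$, uniformly in $\pi$. This gives the extensions, and it reduces \eqref{Jsmall} to $F\in\shc_c^\infty$. For such $F$ we have $|w^\pi|\le C_F(t_{i+1}-t_i)$ on $[t_i,t_{i+1}[$ and $|\nabla w^\pi|\le C_F|\pi|^{1/2}$, which proves \eqref{Jsmall}.\qedhere
\end{description}
\end{proof}

If $F$ and $\nabla F$ are bounded and continuous, truncation and mollification show that $J[F]$ is still given by \eqref{defJ}.

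\begin{prop}\label{Pint}
Under the hypotheses of Lemma \ref{LJ}, $I_t[F]$ exists for all $F\in\she_{m,\gamma}$ and $t\in[0,T]$. Moreover
\[
I_t[F]=\int_0^tF(s,\xi_s)\cdot d\xi_s+J_t[F],\qquad\|I_t[F]\|_2\le C|F|_{m,\gamma}.
\]
\end{prop}

\begin{proof}
For $F\in\shc_c^\infty$ the process $F(\cdot,\xi)$ is a semimartingale, and $I^h_t[F]$ converges in probability to the stated limit \cite{RV}. For fixed $h$, the map $F\mapsto I^h_t[F]$ is continuous. It is therefore enough to prove, for $F\in\shc_b^\infty$ and uniformly in $h$, that
\begin{equation}\label{Ibound}
\|I^h_t[F]\|_4\le C|F|_{m,\gamma}.
\end{equation}
Fix $s$. Using \eqref{ito}, we integrate by parts the product $P_{r,s}F(s)(\xi_r)\cdot(M_r-M_{(s-h)^+})$ over $r\in[(s-h)^+,s]$. We then integrate in $s$. The stochastic Fubini theorem gives
\begin{equation}\label{split}
I^h_t[F]=J_t[F^{h,t}]+R^h_t,\qquad F^{h,t}(r):=\frac1h\int_{r\wedge t}^{(r+h)\wedge t}P_{r,s}F(s)\,ds,
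\end{equation}
where
\begin{align*}
R^h_t&=\frac1h\int_0^tF(s,\xi_s)\cdot(K_s-K_{(s-h)^+})\,ds+\int_0^tF^{h,t}(r,\xi_r)\cdot dM_r+\int_0^tG_r\cdot d\xi_r,\\
G_r&=\frac1h\int_r^{(r+h)\wedge t}\sum_{j=1}^d\big(M^j_r-M^j_{(s-h)^+}\big)\nabla P_{r,s}F^j(s)(\xi_r)\,ds .
\end{align*}
By \eqref{P1}, $|F^{h,t}|_{m,\gamma}\le C|F|_{m,\gamma}$. This controls $J_t[F^{h,t}]$ and the second term of $R^h_t$. The first term of $R^h_t$ is at most $|K|_T\sup_s|F(s,\xi_s)|$. Again by \eqref{P1},
\[
|G_r|\le C|F|_{m,\gamma}\,\rho_m(\xi_r)\,h^{\gamma/2}\zeta_r,\qquad\zeta_r:=h^{-1/2}\sup_{(r-h)^+\le r'\le r}|M_r-M_{r'}| .
\]
If $\gamma>0$, then $h^{\gamma/2}\zeta_r$ is bounded by the H\"older seminorm of $M$ of order $(1-\gamma)/2$, which has all moments. If $\gamma=0$, we use that $\E e^{c\zeta_r^2}\le C$, since $\sigma$ is bounded. For every $\eta>0$,
\[
\zeta|k|\le C_\eta\Big(|k|\sqrt{\log(e+|k|)}+e^{\eta\zeta^2}\Big),
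\]
as is seen by comparing $\eta\zeta^2/2$ with $\log(e+|k|)$. In both cases $\|\shn(G)\|_4\le C|F|_{m,\gamma}$, and \eqref{Ibound} follows.
\end{proof}

For later use, we record what this estimate of $R^h_t$ gives for $m=\gamma=0$:
\begin{equation}\label{Rbound}
\|R^h_t\|_2\le C\sup|F|\,\Big(1+\Big\|\int_0^T|k_r|\sqrt{\log(e+|k_r|)}\,dr\Big\|_2\Big),\qquad F\in\shc_b^\infty .
\end{equation}
Here $C$ depends only on $\sigma$, $d$ and $T$.

\subsection{The representation formula on a general grid}

For $\gamma\in[0,1[$, let $\shv_\gamma$ be the set of continuous functions $v$ on $[0,T]\times\R^d$, with polynomial growth, which satisfy the following condition. For every $\tau<T$, the functions $\nabla v$ and $H^v$ exist and are continuous on $[0,\tau]\times\R^d$, and on that set $|\nabla v|_{m,\gamma}+|H^v|_m<\infty$ for some $m$. Thus $\shv_0$ asks for no modulus of continuity, and $g$ need not be differentiable.

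Since $\nabla v$ may blow up at $T$, the integrals in \eqref{new} are improper. We set $\Xi_T:=0$ and, for $t<T$,
\[
\Xi_t:=\lim_{\tau\uparrow T}\Big(\int_t^\tau H^v(s,X_s)\,ds-\int_t^\tau\nabla v(s,X_s)\cdot d^-X_s\Big)\quad\text{in }L^2(\Omega).
\]

\begin{thm}\label{main}
Suppose that Assumption \ref{Asig} holds. Let $\xi$ be a backward grid and $v\in\shv_0$. Consider the following statements.
\begin{description}
\item{(a)} $v$ is a viscosity solution of \eqref{PDE}.
\item{(b)} For all $t\in[0,T]$, $\Xi_t$ exists and $v(t,X_t)=g(X_T)+\Xi_t$ a.s.
\item{(c)} For all $t\in[0,T]$, $\Xi_t$ exists and $v(t,X_t)=\E\big(g(X_T)+\Xi_t\,|\,X_t\big)$ a.s.
\end{description}
\begin{enumerate}
\item If (a) holds, then $v\in\shv_\gamma$ for every $\gamma<1$, and (b) and (c) hold.
\item Suppose that $v\in\shv_\gamma$ for some $\gamma>0$, or that Assumption \ref{Alog} holds. Then (b) and (c) are equivalent. If moreover Assumption \ref{Acov} holds and $v(T,\cdot)=g$ outside the support of $\nu$, then (a), (b) and (c) are equivalent.
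\end{enumerate}
\end{thm}

\begin{rem}
Let us recover Theorem 3.10 of \cite{IOR}. There $X_t$ is Gaussian with mean $m^\nu(t)$ and covariance $Q^\nu(t)\ge ctI_d$, and
\[
k_{T-t}=-\tilde b(t,X_t)-\Sigma(t)Q^\nu(t)^{-1}(X_t-m^\nu(t)).
\]
So $\nu$ has full support, and Assumptions \ref{Alog} and \ref{Acov} hold by Remark \ref{Rgrid}. Moreover $dX=\tilde b\,dt+\sigma\,dW$ in the filtration of $X$, so the forward integral is an It\^o integral. Suppose that $\nabla v$ has polynomial growth, a bound used implicitly for the integrability claim in step 1 of the proof in \cite{IOR}. Then the integral against $W$ has zero conditional mean, and (c) is exactly \eqref{old}.
\end{rem}

\begin{rem}
As in \cite{IOR}, no uniqueness for \eqref{PDE} is required. Some condition like Assumption \ref{Acov} is unavoidable, since (c) says nothing about the regions which the grid does not visit. The law $\nu$ may be a Dirac mass.
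\end{rem}

\begin{proof}[Proof (of Theorem \ref{main})]
Let $\bar P$ be the transition operators associated with $\Sigma$ instead of $a$. They satisfy \eqref{P1} and \eqref{P2}. If $\varphi,\psi$ are continuous with polynomial growth, then
\begin{equation}\label{mild}
\bar v(t):=\bar P_{t,\tau}\varphi+\int_t^\tau\bar P_{t,s}\psi(s)\,ds
\end{equation}
is the unique continuous viscosity solution with polynomial growth of $\partial_t\bar v+\frac12\Tr(\Sigma\nabla^2\bar v)+\psi=0$, $\bar v(\tau)=\varphi$; see \cite{PPR}. A test function touching $v$ has the same gradient as $v$ at the contact point. Hence, as in \cite{IOR}, $v$ solves the first line of \eqref{PDE} if and only if, for every $\tau<T$, it is given by \eqref{mild} with $\varphi=v(\tau)$ and $\psi=H^v$.

\begin{enumerate}
\item \emph{Proof of item 1.} Let $t\le\tau'<\tau<T$. For $m$ large, approximate $v(\tau)$ and $H^v$ in $|\cdot|_m$ by smooth compactly supported $\varphi_n$ and $\psi_n$. Let $v_n$ be the corresponding classical solutions \eqref{mild}. By \eqref{P1}, for every $\gamma<1$,
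\[
|v_n-v|_m+|\nabla v_n-\nabla v|_{m,\gamma}\to0\quad\text{on }[0,\tau']\times\R^d .
\]
In particular $v\in\shv_\gamma$. Covariations are preserved by time-reversal, so $X$ has covariation matrix $\int_0^\cdot\Sigma(s,X_s)\,ds$. It\^o's formula holds for every such process and every $\shc^{1,2}$ function, with the forward integral in place of It\^o's \cite{RV}. Therefore
\[
v_n(t,X_t)=v_n(\tau',X_{\tau'})+\int_t^{\tau'}\psi_n(s,X_s)\,ds-\int_t^{\tau'}\nabla v_n(s,X_s)\cdot d^-X_s .
\]
We extend the gradients after $\tau'$ as constants in time. By \eqref{reverse} and Proposition \ref{Pint}, used in $\she_{m+1,1/2}$, we may let $n\to\infty$. Finally $v(\tau',X_{\tau'})\to g(X_T)$ in $L^2(\Omega)$ as $\tau'\uparrow T$. This proves (b), which implies (c).

\item \emph{Increments of the defect.} From now on we work under the first hypothesis of item 2. Put $u(t):=v(T-t)$ and $f(t):=H^v(T-t)$. Under (b) or (c) we can define the adapted process
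\[
D_t:=u(t,\xi_t)-g(\xi_0)-\Xi_{T-t}.
\]
Fix $0<s<t\le T$. After freezing $u$ and $f$ in time on $[0,s]$, we have $f\in\she_{m,0}$ and $\nabla u\in\she_{m,\gamma}$, for a pair $(m,\gamma)$ allowed in Lemma \ref{LJ}. By Proposition \ref{Pint}, for $r\in[s,t]$,
\[
D_r-D_s=u(r,\xi_r)-u(s,\xi_s)-\int_s^rf(\cdot,\xi)-\int_s^r\nabla u(\cdot,\xi)\cdot d\xi-\big(J_r[\nabla u]-J_s[\nabla u]\big).
\]
So $D$ has a continuous version on $[s,t]$, and $D^*:=\sup_{[s,t]}|D|$ belongs to $L^2(\Omega)$.

Let $\pi$ be a partition of $[s,t]$ and $\Delta_iD:=D_{t_{i+1}}-D_{t_i}$. For $r\in[t_i,t_{i+1}[$, define
\begin{gather*}
\Phi^\pi(r):=P_{r,t_{i+1}}u(t_{i+1})-u(r),\qquad y^\pi(r):=\int_r^{t_{i+1}}P_{r,r'}f(r')\,dr',\\
S^\pi:=\Phi^\pi-y^\pi-w^\pi[\nabla u],\qquad Z_r:=\nabla(\Phi^\pi-y^\pi)(r,\xi_r)-Z^\pi_r[\nabla u].
\end{gather*}
We combine \eqref{ito}, \eqref{trick} and It\^o's formula for $y^\pi$, which extends from smooth $f$ by density. We obtain
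\begin{equation}\label{incr}
\Delta_iD=S^\pi(t_i,\xi_{t_i})+\int_{t_i}^{t_{i+1}}Z_r\cdot d\xi_r .
\end{equation}
By \eqref{P1}, $|y^\pi(r)|_m\le C(t_{i+1}-t_i)$ and $|\nabla y^\pi|_m\le C|\pi|^{1/2}$. With \eqref{P2}, \eqref{P3} and \eqref{Jsmall}, we get, as $|\pi|\to0$,
\begin{equation}\label{small}
|\nabla\Phi^\pi|_m+\|\shn(Z)\|_2+\sum_i|(S^\pi-\Phi^\pi)(t_i)|_m^2\to0,\qquad S^\pi,\nabla S^\pi\to0\text{ in }L^1_{\rm loc}.
\end{equation}

\item \emph{(c) implies (b).} We now have $\E(D_r|\xi_r)=0$ for all $r$. For every $Y$ with $\shn(Y)\in L^2(\Omega)$,
\begin{equation}\label{elem}
\begin{gathered}
\Big|\sum_i\E\Big(D_{t_i}\int_{t_i}^{t_{i+1}}Y\cdot d\xi\Big)\Big|\le\|D^*\|_2\|\shn(Y)\|_2,\\
\sum_i\E\Big(\int_{t_i}^{t_{i+1}}Y\cdot d\xi\Big)^2\le C\|\shn(Y)\|_2^2 .
\end{gathered}
\end{equation}
In the first bound, the martingale part does not contribute. Since $D_{t_i}$ is orthogonal to $S^\pi(t_i,\xi_{t_i})$, \eqref{incr} and \eqref{small} give
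\begin{equation}\label{cross}
\sum_i\E(D_{t_i}\Delta_iD)\to0 .
\end{equation}

Next we show that $\sum_i\E(\Delta_iD)^2\to0$. This is not automatic, because $u$ is merely continuous in time. Let $\Phi_i:=\Phi^\pi(t_i)$, and let $Z'_r:=\nabla P_{r,t_{i+1}}\Phi_i(\xi_r)$ on $[t_i,t_{i+1}[$. By \eqref{P2} and \eqref{small}, $\|\shn(Z')\|_2\to0$. We use the orthogonality at $t_{i+1}$, then \eqref{ito}, then the orthogonality at $t_i$:
\[
\sum_i\E\big(\Delta_iD\,\Phi_i(\xi_{t_{i+1}})\big)=-\sum_i\E\big(D_{t_i}\Phi_i(\xi_{t_{i+1}})\big)=-\sum_i\E\Big(D_{t_i}\int_{t_i}^{t_{i+1}}Z'\cdot d\xi\Big)\to0 .
\]
On the other hand, $e_i:=\Delta_iD-\Phi_i(\xi_{t_{i+1}})$ equals
\[
(S^\pi-\Phi^\pi)(t_i,\xi_{t_i})+(\Phi_i-P_{t_i,t_{i+1}}\Phi_i)(\xi_{t_i})+\int_{t_i}^{t_{i+1}}(Z-Z')\cdot d\xi .
\]
So $\sum_i\E e_i^2\to0$ by \eqref{P2}, \eqref{small} and \eqref{elem}. The claim follows from the inequality
\[
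(\Delta_iD)^2\le2\Delta_iD\,\Phi_i(\xi_{t_{i+1}})+e_i^2 .
\]

Together with \eqref{cross}, this gives $\E D_t^2=\E D_s^2$. As $s\downarrow0$, $D_s$ tends in $L^2(\Omega)$ to $u(0,\xi_0)-g(\xi_0)$, which vanishes by (c) at time $T$. Hence $D=0$, which is (b).

\item \emph{(b) implies (a).} Suppose that $D=0$ and that Assumption \ref{Acov} holds. Conditioning \eqref{incr} on $\shf_{t_i}$ gives
\[
\sum_i\E|S^\pi(t_i,\xi_{t_i})|\le\E\,\shn(Z)\to0 .
\]
Let $\chi$ be smooth with compact support in $]s,t[\times\R^d$. For a function $y$ on $[t_i,t_{i+1}[\times\R^d$, put
\[
\mathcal B_i(y):=\int(y\chi)(t_i,x)\,dx+\int_{t_i}^{t_{i+1}}\!\!\int\Big(y\,\partial_r\chi+\frac12\nabla y\cdot\dv(a\chi)\Big)dx\,dr .
\]
By Assumption \ref{Acov} and \eqref{small}, $\sum_i\mathcal B_i(S^\pi)\to0$.

If $(\partial_r+L)y=-\psi$, integration by parts gives $\mathcal B_i(y)=\int(y\chi)(t_{i+1}-,x)\,dx+\iint\psi\chi$. By density, with integrals over $[t_i,t_{i+1}]\times\R^d$,
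\begin{gather*}
\mathcal B_i\big(P_{\cdot,t_{i+1}}u(t_{i+1})\big)=\int(u\chi)(t_{i+1},x)\,dx,\\
\mathcal B_i(y^\pi)=\iint f\chi,\qquad\mathcal B_i(w^\pi[\nabla u])=-\iint\nabla u\cdot\dv(a\chi).
\end{gather*}
When we sum over $i$, the terms $\int(u\chi)(t_i,x)\,dx$ cancel, and we are left with
\[
\sum_i\mathcal B_i(S^\pi)=\int_s^t\!\!\int\Big(-u\,\partial_r\chi+\frac12\nabla u\cdot\dv(a\chi)-f\chi\Big)dx\,dr .
\]
The right-hand side does not depend on $\pi$, so it vanishes. Thus $\partial_tv+\frac12\Tr(\Sigma\nabla^2v)+H^v=0$ weakly on $]0,T[\times\R^d$.

Fix $\tau<T$ and let $\bar v$ be given by \eqref{mild} with $\varphi=v(\tau)$ and $\psi=H^v$. As a limit of classical solutions, it solves the same linear equation weakly. By \eqref{P1} and \eqref{P2}, $z:=v-\bar v$ and $\nabla z$ have polynomial growth on $[0,\tau]\times\R^d$. The weighted energy inequality, derived as in \eqref{energy} but with no source, gives
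\[
\int z(t,x)^2e^{-|x|}dx\le C\int_t^\tau\!\!\int z(r,x)^2e^{-|x|}dx\,dr .
\]
So $z=0$, and $v$ solves the first line of \eqref{PDE} in the viscosity sense. Finally, (b) at time $T$ and continuity give $v(T,\cdot)=g$ on the support of $\nu$, hence everywhere.\qedhere
\end{enumerate}
\end{proof}

\section{Representation of stochastic control problems}\label{SControl}

Let $A$ be a compact subset of a Euclidean space, and consider the controlled equation $dY_r=b(r,Y_r,\alpha_r)\,dr+\sigma(r,Y_r)\,dW_r$.

\begin{ass}\label{Actrl}
The drift $b$ and the running cost $l$ are continuous on $[0,T]\times\R^d\times A$. Uniformly in the other variables, $b$ is Lipschitz in $x$ and $l$ has polynomial growth in $x$.
\end{ass}

The value function $V(t,x)$ is the infimum of $\E\big(g(Y_T)+\int_t^Tl(r,Y_r,\alpha_r)\,dr\big)$ over progressively measurable $A$-valued controls, with $Y_t=x$. It is the unique continuous viscosity solution with polynomial growth of \eqref{PDE} for
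\[
H(t,x,z):=\min_{\alpha\in A}\{l(t,x,\alpha)+b(t,x,\alpha)\cdot z\};
\]
see \cite{Kry,Lions}. Corollary 4.4 of \cite{IOR} represents $V$ on a Gaussian grid, assuming that $V$ is of class $\shc^{0,1}$ up to time $T$. The next statement needs no such assumption, and it couples the grid with the unknown.

\begin{corro}
Suppose that Assumptions \ref{Asig} and \ref{Actrl} hold. Let $\xi_0$ be $\shf_0$-measurable with all moments, $x_0\in\R^d$ and $\epsilon\in\{0,1\}$. Let $B$ be a Borel $\R^d$-valued function with $|B(t,x,z)|\le C(1+|x|)$.
\begin{enumerate}
\item For each $v\in\shv_0$, the equation
\[
d\xi_t=\Big(B\big(T-t,\xi_t,\nabla v(T-t,\xi_t)\big)+\epsilon\,\frac{x_0-\xi_t}{T-t}\Big)dt+\sigma(T-t,\xi_t)\,d\beta_t
\]
has a unique strong solution $\xi^v$. It is a backward grid satisfying Assumptions \ref{Alog} and \ref{Acov}. If $\epsilon=1$, then $\xi^v_T=x_0$.
\item The value function is the only $v\in\shv_0$ with $v(T,\cdot)=g$ which satisfies \eqref{new} along its own grid $\xi^v$.
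\end{enumerate}
\end{corro}

\begin{proof}
\begin{enumerate}
\item On each $[0,\tau]$ with $\tau<T$, the drift is Borel with linear growth. Strong existence and uniqueness follow from \cite{Ver} by localization. If $\epsilon=0$, then $\sup_t\|k_t\|_q<\infty$. If $\epsilon=1$, write $B_s$ for the first term of the drift. Then
\[
\xi_t-x_0=\frac{T-t}T(\xi_0-x_0)+\int_0^t\frac{T-t}{T-s}\,(B_s\,ds+dM_s).
\]
The stochastic integral has $L^q$ norm at most $C\sqrt{T-t}$. Gronwall's lemma gives $\sup_t\|\xi_t\|_q<\infty$, and then $\|\xi_t-x_0\|_q\le C\sqrt{T-t}$. So $\|k_t\|_q\le C(T-t)^{-1/2}$, and $\xi$ extends continuously with $\xi_T=x_0$. In both cases Remark \ref{Rgrid} applies.

\item By Theorem \ref{main} and uniqueness for \eqref{PDE}, it suffices to show that $V\in\shv_0$. We use the interior estimate of \cite[Section 7]{CKS}. On a unit cylinder, let $\Sigma$ be uniformly elliptic and uniformly continuous, and let $H$ be continuous and Lipschitz in $z$. Then a viscosity solution has a H\"older continuous gradient in the half cylinder, bounded by $C(\sup|V|+\sup|H(\cdot,\cdot,0)|)$.

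Fix $\tau<T$, and extend the data to negative times by their values at $0$. Around $(t,x)\in[0,\tau]\times\R^d$, rescale a cylinder of radius $r=c_\tau/(1+|x|)$. The rescaled Hamiltonian $r^2H(\cdot,\cdot,z/r)$ is Lipschitz in $z$, uniformly in $(t,x)$. Hence $\nabla V$ is continuous with polynomial growth on $[0,\tau]\times\R^d$, and so is $H^V$.\qedhere
\end{enumerate}
\end{proof}

\begin{rem}
One may take $B(t,x,z)=-b(t,x,\alpha^*(t,x,z))$, where $\alpha^*$ is a Borel minimizer in $H$. The grid then follows the optimal vector field backward, without the affine projection of \cite{IOR}. We do not claim that $X$ has the law of the optimally controlled process.
\end{rem}

\section{Spurious solutions below $L\log L$}\label{SSharp}

In this section $d=1$, $\sigma=1$, $H=0$ and $g=0$. The only viscosity solution of \eqref{PDE} with polynomial growth is $0$.

\begin{thm}\label{sharp}
Let $\Theta:\R_+\to\R_+$ be convex, with $\Theta(0)=0$ and $\Theta(r)=o(r\log r)$ as $r\to\infty$. Let $v^0\in\shc_b^\infty$ with $v^0(T,\cdot)=0$, and let $\varepsilon>0$. There exist a backward grid $\xi$ and a function $v\in\shv_0$ with $v(T,\cdot)=0$ such that the following holds.
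\begin{enumerate}
\item $\xi_0$ is standard Gaussian, Assumption \ref{Acov} holds, $dK=k\,dt$, and $\int_0^T\Theta(|k_t|)\,dt$ has all moments.
\item $\sup|v-v^0|+\sup|\partial_xv-\partial_xv^0|\le\varepsilon$.
\item $v$ satisfies statement (c) of Theorem \ref{main}.
\end{enumerate}
In particular, if $\sup|v^0|>\varepsilon$, then (c) holds and (a) fails.
\end{thm}

The function $\Theta_0(r):=r\sqrt{\log(e+r)}$ is convex. Replacing $\Theta$ by $\Theta+\Theta_0$, we suppose that $\Theta\ge\Theta_0$. We fix $\beta$ and a standard Gaussian $\shf_0$-measurable $\xi_0$.

A pair $(u,k)$ is called \emph{regular} if $u\in\shc_b^\infty$, $u(0,\cdot)=0$, and $k$ is bounded and progressively measurable. We associate with it the grid $\xi=\xi_0+\int_0^\cdot k\,ds+\beta$, the density $p(t,\cdot)$ of $\xi_t$, and
\[
D_t:=u(t,\xi_t)-I_t[\partial_xu,\xi]=\int_0^t\big(\partial_s-\tfrac12\partial_x^2\big)u(s,\xi_s)\,ds,\qquad e(u,k):=\sup_t\|\E(D_t|\xi_t)\|_2 .
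\]
By Lemma \ref{Ldens}, $p$ is continuous and positive. The next lemma almost cancels the error $e(u,k)$ by a small oscillating perturbation.

\begin{lem}\label{Lstep}
There is a universal constant $C_0$ with the following property. For every regular pair $(u,k)$, every $\eta>0$ and every integer $N\ge1$, there is a regular pair $(u',k')$ such that
\begin{description}
\item{(i)} $\sup|u'-u|+\sup|\partial_xu'-\partial_xu|\le\eta$;
\item{(ii)} $\big\|\int_0^T\Theta(2^N|k'_s-k_s|)\,ds\big\|_N\le1$;
\item{(iii)} $p'\ge(1-2^{-N})\,p$ on $[0,T]\times[-N,N]$;
\item{(iv)} $e(u',k')\le\eta$;
\item{(v)} $\sup_{h,t}\|I^h_t[\partial_xu',\xi']-I^h_t[\partial_xu,\xi]\|_2\le C_0\,e(u,k)+\eta$.
\end{description}
\end{lem}

\begin{proof}
\begin{enumerate}
\item \emph{The desired correction.} By Lemma \ref{Ldens}, $Y_t:=\E(D_t|\xi_t)$ has a bounded continuous adapted version, with $Y_0=0$. Put $Y_t:=0$ for $t<0$ and
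\[
\theta_t:=\frac{Y_{t-\tau}-Y_t}\tau,\qquad B_t:=D_t+\int_0^t\theta_s\,ds=D_t-\frac1\tau\int_{t-\tau}^tY_s\,ds .
\]
We fix $\tau>0$ so small that the first of the following bounds holds; the second holds for every $\tau$:
\begin{equation}\label{target}
\sup_t\|\E(B_t|\xi_t)\|_2\le\frac\eta2,\qquad\sup_t\Big\|\int_0^t\theta_s\,ds\Big\|_2\le e(u,k).
\end{equation}

\item \emph{The perturbation.} Let $U,W,\kappa$ be the periodic functions of Lemma \ref{Lprof}, with parameters $\alpha$ and $n$. For $\ell>0$, define
\[
u'(t,x):=u(t,x)+\ell\,U(t/\ell^2,x/\ell),\qquad\xi'_t=\xi_t+\int_0^t\theta_s\,\kappa(s/\ell^2,\xi'_s/\ell)\,ds .
\]
The second equation is a pathwise Lipschitz ODE, with a unique adapted solution. For a function $\Psi$ on the torus $\T^2$, write $\langle\Psi\rangle$ for its mean and $\Psi^\ell_s:=\Psi(s/\ell^2,\xi'_s/\ell)$. The drift $k'=k+\theta\kappa^\ell$ is bounded uniformly in $\ell$, and $(u',k')$ is regular.

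We let $\ell\to0$, then $n\to\infty$, then $\alpha\to0$. We denote by $o(1)$ a quantity whose $L^2(\Omega)$ norm vanishes in this iterated upper limit, uniformly in $t$ and $h$.

\item \emph{Averaging.} Fix $\alpha$ and $n$. For every bounded continuous process $\vartheta$ and every $q$,
\begin{equation}\label{aver}
\lim_{\ell\to0}\Big\|\sup_t\Big|\int_0^t\vartheta_s\big(\Psi^\ell_s-\langle\Psi\rangle\big)\,ds\Big|\,\Big\|_q=0,
\end{equation}
uniformly for $\Psi$ in a compact subset of $\shc(\T^2)$. By approximation, it suffices to treat step processes $\vartheta$, hence $\vartheta=1$, and trigonometric polynomials $\Psi$. Then $\Psi-\langle\Psi\rangle=(\partial_t+\frac12\partial_x^2)G$ for a trigonometric polynomial $G$. By It\^o's formula the integral equals $\ell^2(G^\ell_t-G^\ell_0)-\ell\int_0^t(\partial_xG)^\ell\,d\xi'$, which proves \eqref{aver}.

\item \emph{Properties (i) to (iii).} Property (i) follows from $|\partial_xU|\le C\alpha$. Apply \eqref{aver} to $\Psi=\Theta(2^N\|\theta\|_\infty|\kappa|)$ and use \eqref{orlicz}. In the iterated limit we get
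\begin{equation}\label{ksmall}
\int_0^T\Theta(2^N|k'_s-k_s|)\,ds\to0\quad\text{in every }L^q(\Omega).
\end{equation}
This gives (ii).

Since $\langle\kappa\rangle=0$, \eqref{aver} shows that $\sup_t|\xi'_t-\xi_t|\to0$ in every $L^q(\Omega)$ as $\ell\to0$. So the measures $\mathbb P(\xi'_t\in\cdot)$ and $\E(B_t;\xi'_t\in\cdot)$ converge weakly to their analogues for $\xi$. By the equicontinuity in Lemma \ref{Ldens}, their densities converge locally uniformly on $[0,T]\times\R$. This gives (iii). Since $p>0$ and $B$ is bounded, it also gives
\begin{equation}\label{condconv}
\E(B_t|\xi'_t)=\E(B_t|\xi_t)+o(1).
\end{equation}

\item \emph{The resonant term.} Let $\tilde U,\tilde W$ be the convolutions of $U,W$ with the same probability measure on $\T^2$. Then $(\partial_t+\frac12\partial_x^2)\tilde W=\partial_x^2\tilde U$, and It\^o's formula yields
\[
\frac1\ell\int_0^t(\partial_x^2\tilde U)^\ell_s\,ds=\ell(\tilde W^\ell_t-\tilde W^\ell_0)-\int_0^t(\partial_x\tilde W)^\ell_s\,d\xi_s-\int_0^t\theta_s(\kappa\,\partial_x\tilde W)^\ell_s\,ds .
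\]
The first integral on the right is taken against the old grid. By \eqref{aver}, the upper limit of its norm as $\ell\to0$ is at most
\[
C(1+\|k\|_\infty)\langle|\partial_x\tilde W|^2\rangle^{1/2}\le C(1+\|k\|_\infty)\,\alpha .
\]
Applying \eqref{aver} to the last integral, we obtain
\begin{equation}\label{reson}
\frac1\ell\int_0^t(\partial_x^2\tilde U)^\ell_s\,ds=-\langle\kappa\,\partial_x\tilde W\rangle\int_0^t\theta_s\,ds+o(1).
\end{equation}
This is uniform in the probability measure, because for fixed $\alpha,n$ the functions $\tilde W$ form a relatively compact subset of $\shc^1(\T^2)$.

\item \emph{Property (iv).} We have
\[
D'_t=\int_0^t\big(\partial_s-\tfrac12\partial_x^2\big)u(s,\xi'_s)\,ds+\ell\,U^\ell_t-\int_0^t(\partial_xU)^\ell_s\,d\xi'_s-\frac1\ell\int_0^t(\partial_x^2U)^\ell_s\,ds .
\]
The first term is $D_t+o(1)$. The next two are $o(1)$, by \eqref{ksmall} and $|\partial_xU|\le C\alpha$. Since $\langle\kappa\,\partial_xW\rangle=1$, \eqref{reson} gives $D'_t=B_t+o(1)$. We conclude with \eqref{target} and \eqref{condconv}.

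\item \emph{Property (v).} For an It\^o process $S=S_0+\int b\,ds+\int c\,d\beta$, put
\[
\|S\|_{\mathcal H}:=\Big\||S_0|+\int_0^T|b|\,ds+\Big(\int_0^Tc^2ds\Big)^{1/2}\Big\|_4 .
\]
The bilinear expression $h^{-1}\int_0^tS_s(S'_s-S'_{(s-h)^+})\,ds$ is an average of Riemann sums of the form $\sum_jS_{t_j}\Delta_jS'+\sum_j\Delta_jS\,\Delta_jS'$. By Burkholder's inequalities, its $L^2(\Omega)$ norm is at most $C\|S\|_{\mathcal H}\|S'\|_{\mathcal H}$. By \eqref{ksmall} and It\^o's formula, $\xi'-\xi$ and $\partial_xu(\cdot,\xi')-\partial_xu(\cdot,\xi)$ tend to $0$ in $\|\cdot\|_{\mathcal H}$. Hence
\[
I^h_t[\partial_xu,\xi']-I^h_t[\partial_xu,\xi]=o(1).
\]

It remains to estimate $I^h_t[F,\xi']$ for $F(t,x):=(\partial_xU)(t/\ell^2,x/\ell)$. We use \eqref{split}. By convexity, $2\Theta_0(|k'|)\le\Theta_0(2|k|)+\Theta_0(2|k'-k|)$. So \eqref{Rbound}, \eqref{ksmall} and $|F|\le C\alpha$ give $R^h_t=o(1)$.

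In $J_t[F^{h,t}]$, we replace $F^{h,t}(r)$ by $F^h(r):=h^{-1}\int_r^{r+h}P_{r,s}F(s)\,ds$. On $[0,t]$ these functions differ only for $r>t-h$, and their gradients are at most $C\alpha h^{-1/2}$. The error is therefore at most $C\alpha$. Now $F^h$ is an average of translates of $F$, so $J_t[F^h]$ has the form \eqref{reson}. Finally $|\langle\kappa\,\partial_x\tilde W\rangle|\le\langle|\kappa|\rangle\sup|\partial_xW|\le C_0$ by Lemma \ref{Lprof}. With \eqref{target}, this proves (v).\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof (of Theorem \ref{sharp})]
Start from $u_0(t):=v^0(T-t)$ and $k^0:=0$. For $N\ge1$, obtain $(u_N,k^N)$ from $(u_{N-1},k^{N-1})$ by Lemma \ref{Lstep}, with $\eta=2^{-N}\varepsilon$. Let $\xi^N,p_N,D^N$ be the associated objects.

By (i), $u_N$ and $\partial_xu_N$ converge uniformly to $u$ and $\partial_xu$, for some function $u$. The function $v(t):=u(T-t)$ belongs to $\shv_0$, vanishes at $T$ and satisfies item 2.

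By (ii) and $\Theta(r)\ge r$, the series $\sum_N\int_0^T|k^N-k^{N-1}|\,ds$ converges in every $L^q(\Omega)$. So $k^N$ converges to a drift $k$, whose grid $\xi$ satisfies $\sup_t|\xi^N_t-\xi_t|\to0$ in every $L^q(\Omega)$. By convexity,
\[
\int_0^T\Theta(|k|)\,ds\le\sum_{N\ge1}2^{-N}\int_0^T\Theta(2^N|k^N-k^{N-1}|)\,ds,
\]
and the right-hand side has all moments. By (iii), $p_N\ge\prod_{j\ge1}(1-2^{-j})\,p_{N_0}$ on $[0,T]\times[-N_0,N_0]$ for all $N\ge N_0$. This bound passes to the weak limit and gives Assumption \ref{Acov}. Item 1 is proved.

By (iv) and (v), $I^h_t[\partial_xu_N,\xi^N]$ is a Cauchy sequence in $L^2(\Omega)$, uniformly in $(h,t)$. For fixed $h$, its limit is $I^h_t[\partial_xu,\xi]$. For fixed $N$, it converges as $h\downarrow0$ to $u_N(t,\xi^N_t)-D^N_t$, by Proposition \ref{Pint}. The two limits can thus be exchanged. It follows that $I_t[\partial_xu,\xi]$ exists, and that
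\[
D^N_t\to D_t:=u(t,\xi_t)-I_t[\partial_xu,\xi]\quad\text{in }L^2(\Omega),\text{ uniformly in }t .
\]
In particular $I_s[\partial_xu,\xi]\to0$ as $s\downarrow0$. By \eqref{reverse}, $\Xi_{T-t}$ exists and equals $I_t[\partial_xu,\xi]$. For bounded continuous $\varphi$, (iv) gives
\[
\E\big(D_t\varphi(\xi_t)\big)=\lim_N\E\big(D^N_t\varphi(\xi^N_t)\big)=0 .
\]
This is statement (c).
\end{proof}

\section{Appendix}

\subsection{Estimates for a linear PDE with a differentiated source}

The next lemma is a weighted form of the classical Schauder and $L^\infty$--BMO gradient estimates. We give a proof, along the usual lines, because we need uniformity on short time intervals.

\begin{lem}\label{Lw}
Let $m\ge0$, $\gamma\in[0,1[$ and $F\in\shc_c^\infty$ with $|F|_{m,\gamma}\le1$. For $0\le s<t\le T$, the function $w^t=w^t[F]$ of \eqref{defJ} satisfies
\begin{gather}
|w^t(s)|_m\le C\sqrt{t-s},\label{wsup}\\
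\int_s^t\!\!\int\exp\Big(\frac{c|\nabla w^t(r,x)|}{\rho_m(x)}\Big)\frac{dx\,dr}{\rho_{d+1}(x)}\le C(t-s).\label{wexp}
\end{gather}
If $\gamma>0$, then also $|\nabla w^t(s)|_m\le C$. The constants do not depend on $F$, $s$ or $t$.
\end{lem}

\begin{proof}
\begin{description}
\item{a)} Let $\mathcal I=[r_0,r_1]\subset[0,T]$ have length at most $\tau\le2T$. Fix $z\in\R^d$, and put $\mu(y):=e^{-|y-z|/\sqrt\tau}$, $\tilde F(r,y):=F(r,y)-F(r,z)$ and $w:=w^{r_1}$. We multiply $(\partial_r+L)w=-\Tr(a\nabla\tilde F)$ by $w\mu$ and integrate by parts. Since $|\nabla(a\mu)|\le C\tau^{-1/2}\mu$, Young's inequality gives
\begin{equation}\label{energy}
-\frac d{dr}\int w^2\mu+\frac\lambda2\int|\nabla w|^2\mu\le\frac C\tau\int w^2\mu+C\int|\tilde F|^2\mu .
\end{equation}
We have $|\tilde F(r,y)|\le C|y-z|^\gamma\rho_m(y-z)\rho_m(z)$. By Gronwall's lemma,
\begin{equation}\label{en2}
\int w(r_0)^2\mu+\int_{\mathcal I}\!\int|\nabla w|^2\mu\le C\tau^{1+\gamma+d/2}\rho_m(z)^2 .
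\end{equation}
For $r<r_0$, the contribution of $\mathcal I$ to the integral in \eqref{defJ} is $w_{\mathcal I}(r):=P_{r,r_0}w(r_0)$. If $\tau/2\le r_0-r\le\tau$, then \eqref{gauss}, \eqref{en2} and the Cauchy--Schwarz inequality give
\begin{equation}\label{piece}
|\nabla^jw_{\mathcal I}(r,z)|\le C\tau^{(1+\gamma-j)/2}\rho_m(z),\qquad j=0,1,2 .
\end{equation}
We sum \eqref{piece} over $\mathcal I=[s+\tau,s+2\tau]$ with $\tau=2^{-i}(t-s)$, $i\ge1$. For $j=0$ this gives \eqref{wsup}. For $j=1$ and $\gamma>0$ it gives the gradient bound.

\item{b)} To prove \eqref{wexp} we may take $\gamma=0$. Tile $[s,t]\times\R^d$ by boxes $Q_0=[s,t]\times B_0$, where $B_0$ is a cube of side $\sqrt{t-s}$ and center $z_0$. Divide $Q_0$ repeatedly into $2^{d+2}$ parabolic boxes. Let $Q=[r_*,r_*+\tau]\times B$ be one of the boxes so obtained. On $Q$ we have
\[
w^t=w^{(r_*+2\tau)\wedge t}+\sum_{i\ge1}w_{\mathcal I_i},\qquad\mathcal I_i:=[r_*+2^i\tau,r_*+2^{i+1}\tau]\cap[0,t],
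\]
where empty intervals are omitted. By \eqref{en2}, the mean over $Q$ of the squared gradient of the first term is at most $C\rho_m(z_0)^2$.

By \eqref{piece} and $\partial_rw_{\mathcal I_i}=-Lw_{\mathcal I_i}$, both $|\nabla^2w_{\mathcal I_i}|$ and $|\partial_rw_{\mathcal I_i}|$ are at most $C(2^i\tau)^{-1/2}\rho_m(z_0)$ within spatial distance $\sqrt\tau$ of $Q$. Comparing $\nabla w_{\mathcal I_i}$ with difference quotients of step $\sqrt\tau$, we see that its oscillation on $Q$ is at most $C2^{-i/2}\rho_m(z_0)$.

So the mean oscillation of $\nabla w^t$ on each $Q$ is at most $C\rho_m(z_0)$. The mean of $|\nabla w^t|$ on $Q_0$ obeys the same bound, since only the first term occurs for $Q=Q_0$. By the dyadic John--Nirenberg inequality \cite{JN}, the mean of $\exp(c|\nabla w^t|/\rho_m(z_0))$ on $Q_0$ is at most $C$. On $B_0$ the weights are comparable to their values at $z_0$, and $1/\rho_{d+1}$ is integrable. Summing over $Q_0$ gives \eqref{wexp}.\qedhere
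\end{description}
\end{proof}

\subsection{Densities of a grid with bounded drift}

\begin{lem}\label{Ldens}
In the setting of Section \ref{SSharp}, let $\xi=\xi_0+\int_0^\cdot k\,ds+\beta$ and $B=B_0+\int_0^\cdot b\,ds$. Suppose that $B_0$ is a constant, that $k,b$ are progressively measurable, and that $|B_0|,|k|,|b|\le R$. Then the measure $\E(B_t;\xi_t\in\cdot)$ has a density $p^B(t,\cdot)$. The function $p^B$ is bounded and uniformly continuous on $[0,T]\times\R$, with a bound and a modulus depending only on $R$ and $T$. Moreover $p:=p^1$ is positive, so that $\E(B_t|\xi_t)=(p^B/p)(t,\xi_t)$.
\end{lem}

\begin{proof}
Girsanov's theorem and the Cauchy--Schwarz inequality give $\E|\varphi(\xi_s)|\le C\|\varphi\|_{L^2(\R)}$. So for bounded $Y$ the measures $\mu^Y_s:=\E(Y_s;\xi_s\in\cdot)$ are bounded in $L^2(\R)$. Let $G_r$ be the centered Gaussian density with variance $r$. It\^o's formula for $B_s\,(G_{t-s}*\varphi)(\xi_s)$ gives
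\[
\mu^B_t=B_0G_{1+t}+\int_0^t\big(G_{t-s}*\mu^b_s-\partial_xG_{t-s}*\mu^{Bk}_s\big)\,ds .
\]
Both kernels belong to $L^1([0,T];L^2(\R))$, since $\|\partial_xG_r\|_{L^2}=cr^{-3/4}$. The bound and the modulus follow from the continuity of translations in that space. At $t=0$ the density $p$ is Gaussian. For $t>0$ it is positive by Remark \ref{Rgrid}, applied after extending $k$ by $0$ beyond $T$.
\end{proof}

\subsection{Periodic profiles}

The last lemma is a parabolic version of the logarithmic example which shows that singular integrals are unbounded on $L^\infty$; compare \cite{dLM}. Here $\T^2=\R^2/\mathbb Z^2$, and $\Theta$ is as in Theorem \ref{sharp}.

\begin{lem}\label{Lprof}
For $\alpha\in]0,1]$ and $n\ge1$ there are $U,W,\kappa\in\shc^\infty(\T^2)$ such that $U(0,\cdot)=0$, $(\partial_t+\frac12\partial_x^2)W=\partial_x^2U$ and, with a universal constant $C$,
\begin{gather*}
\sup|\partial_xU|+\langle|\partial_xW|^2\rangle^{1/2}\le C\alpha,\qquad\sup|\partial_xW|\le C\alpha n,\\
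\langle\kappa\rangle=0,\qquad\langle\kappa\,\partial_xW\rangle=1,\qquad\langle|\kappa|\rangle\le\frac2{\alpha n}.
\end{gather*}
Moreover, for fixed $\alpha$ and $b>0$,
\begin{equation}\label{orlicz}
\lim_{n\to\infty}\langle\Theta(b|\kappa|)\rangle=0 .
\end{equation}
\end{lem}

\begin{proof}
Let $\Lambda_0$ be smooth, supported in $]-\frac14,\frac14[^2$, and equal to $(x^3-3tx)/6$ near the origin. Define a periodic function $\Lambda$ by
\[
\Lambda\big(t+\tfrac12,x\big):=\alpha\sum_{j=0}^{n-1}8^{-j}\Lambda_0(4^jt,2^jx),\qquad|t|,|x|\le\tfrac12 .
\]
Set $U:=(\partial_t+\frac12\partial_x^2)\Lambda$ and $W:=\partial_x^2\Lambda$. The first two identities are then clear.

The function $U_0:=(\partial_t+\frac12\partial_x^2)\Lambda_0$ vanishes near the origin. So the terms of $\partial_xU=\alpha\sum_j(\partial_xU_0)(4^jt,2^jx)$ have supports with bounded overlap, and $|\partial_xU|\le C\alpha$.

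The $j$-th term of $\partial_xW=\alpha\sum_j(\partial_x^3\Lambda_0)(4^jt,2^jx)$ is bounded by $C\alpha$ and has $L^2$ norm $C\alpha8^{-j/2}$. This gives both bounds on $\partial_xW$. Furthermore $\partial_xW=\alpha n$ on a rectangle of area $c8^{-n}$. Let $\kappa_0\le C8^n$ be a smooth probability density supported in that rectangle, and put $\kappa:=(\kappa_0-1)/(\alpha n)$. Since $\langle\partial_xW\rangle=0$, the three properties of $\kappa$ follow.

Finally $b|\kappa|\le R_n:=Cb8^n/\alpha$, and $\Theta(r)/r$ is non-decreasing. Hence
\[
\langle\Theta(b|\kappa|)\rangle\le\frac{2b}{\alpha n}\,\frac{\Theta(R_n)}{R_n}=\frac{o(\log R_n)}n\longrightarrow0 .\qedhere
\]
\end{proof}

\end{document}
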